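# Quantum Queries Reconcile Differential Privacy with Sublinearity Sometimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocki, Fichtenberger, Grigorescu and Mukherjee showed that a differentially private algorithm for secret-shared one-way marginals has to read nearly all of its input. We ask whether this remains true when the input can be queried in superposition. The answer depends on the privacy parameter $\delta$. For $d$ attributes and $L=\ln(1/\delta)$, we prove that the expected query complexity of their problem is $\tilde\Theta(d\sqrt{dL})$ classically and $\tilde\Theta\big(d(\sqrt d+d^{1/4}L^{3/4})\big)$ quantumly. The incompatibility therefore survives for inverse-polynomial $\delta$, and it fails for $\delta=\exp(-d^c)$ with any $0<c<1$. For $c=1/3$ and inputs of size $m=\tilde\Theta(d^{5/3})$, a private quantum algorithm makes $\tilde O(m^{9/10})$ queries, while every private classical algorithm makes $\tilde\Omega(m)$.

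## 1 Introduction

Differential privacy (DP) limits how much an output may depend on one record, and a sublinear algorithm looks at only a small part of its input. Although the two goals seem allied, Blocki, Fichtenberger, Grigorescu and Mukherjee [BFGM25] found a problem on which they conflict. In their problem $\mathcal P_{SS}$, each of $n$ records has $d$ binary attributes and is stored as $2d$ Shamir shares. The task is to estimate the $d$ column averages. Without privacy, $O(d\log d)$ shares suffice. With privacy, $\tilde\Omega(d^{3/2})$ shares must be read, which is nearly the input size $m=nd$ when $n=\tilde\Theta(\sqrt d)$.

Their proof treats the records that the algorithm has decoded as a small coalition, and traces one of its members. A quantum algorithm touches every record in a single query, so it has no such coalition. In this paper, we determine whether a quantum algorithm for $\mathcal P_{SS}$ can be both private and sublinear.

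**Existing Model for Private Sublinear Algorithms.** In [BFGM25], an *attribute query* returns one share of one record. Privacy is required of the output, and the cost is the number of queries. Their lower bound is stated for $\delta=o(1/n)$ and does not grow as $\delta$ shrinks. The number of records needed for privacy does grow: it is $\Omega(\sqrt{dL})$, where $L=\ln(1/\delta)$ [SU16].

**Our Model.** We keep the problem and the privacy requirement, and we allow attribute queries in superposition. The database and the output remain classical. We fix $\varepsilon=1$ and treat $L$ as a parameter in its own right. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(nd)$, and never powers of $L$.

**Our Contribution.** We determine the classical and quantum query complexities of $\mathcal P_{SS}$ up to logarithmic factors.

**Theorem 1 (Informal Theorem).** *Let $2\ln(nd)\le L\le d/10^4$ and $n\ge C\sqrt{dL\log d}$, where $C$ is a large constant. For accurate $(1,\delta)$-DP algorithms that solve $\mathcal P_{SS}$:*

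1. *The expected classical query complexity is $\tilde\Theta(d\sqrt{dL})$.*
2. *The expected quantum query complexity is $\tilde\Theta\big(d(\sqrt d+d^{1/4}L^{3/4})\big)$.*
3. *There is a quantum algorithm that makes $\tilde O\big(d(\sqrt d+d^{3/8}L^{5/8})\big)$ queries on every run. This is optimal for $L\le d^{1/5}$.*

The formal statements are Theorems 5, 6 and 7. Given enough records, a quantum algorithm can lower $\delta$ from an inverse polynomial to $\exp(-d^{1/3})$ at only a polylogarithmic cost in queries.

At the smallest allowed $n$, Item 1 says that a classical algorithm reads $\tilde\Omega(m)$ shares. If $L=d^c$ with $0<c<1$, both quantum algorithms make $m^{1-\Omega(1)}$ queries. The exponent is $9/10$ in expectation at $c=1/3$, and $15/16$ on every run at $c=1/5$. At this $n$, the term $d^{1/4}L^{3/4}$ equals $\tilde\Theta(\sqrt{nL})$, which is the cost of a single quantum search over the records with error $\delta$ [BCWZ99].

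Our classical bound also removes the logarithmic loss of [BFGM25] for a suitable inverse-polynomial $\delta$, giving $\Omega(m)$ queries (Corollary 8).

All our results concern queries, and we make no claim about gate complexity. We leave open whether the bound of Item 2 can be met on every run when $L>d^{1/5}$.

### 1.1 Technical Overview

We count *row queries* here. Each returns a record $x_i\in\{\pm1\}^d$ and costs $O(d)$ attribute queries. Let $p$ be the mean of the records.

**The Gaussian mechanism as a Fourier measurement.** Prepare a Gaussian wave function in a variable $u\in\mathbb R^d$, multiply it by $e^{\mathrm i\langle u,p\rangle}$, and measure in the Fourier basis. The outcome is $p$ plus Gaussian noise. This is Jordan's algorithm [Jor05], as used for mean estimation in [CHJ22], with a Gaussian initial state. Applying the phase costs about $\sqrt{E(u)}$ row queries, where $E(u)=\frac1n\sum_i\langle u,x_i\rangle^2$ is the *energy* of $u$. The typical energy is $\tilde O(d)$.

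**Standard mean estimation does not suffice.** To inherit privacy, we must sample with error $O(\delta)$. If the rows are correlated, a part of the wave function of weight $\delta$ has energy about $dL$. Paying for that part costs $\sqrt{dL}$, which is no better than the classical bound. Testing for it disturbs the state in a way that depends on the data.

**A private disturbance.** We measure the energy by phase estimation, using the phases $e^{\mathrm i\theta E(u)}$. The only effect on $u$ is multiplication by such a phase, with a random $\theta$ that is independent of the data. Since $E$ is quadratic, the output is still a mixture of Gaussians, and we show that their data-dependent covariances are private. We then pay for the measured energy instead of the largest plausible one. Privacy limits the resolution of the measurement to about $L\sqrt{dL}$, whose square root is $d^{1/4}L^{3/4}$.

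**Lower bounds without a coalition.** We build a database from about $\sqrt{d/L}$ distinct rows. The probability of tracing one of them is a low-degree polynomial in its frequency, and group privacy makes the low-order coefficients tiny. Markov's inequality for derivatives then gives the quantum bound $d^{1/4}L^{3/4}$. For classical algorithms the polynomial also has Bernstein coefficients in $[0,1]$, which gives $\sqrt{dL}$. For the $\sqrt d$ term, we show that each quantum attribute query adds only $O(1/d)$ to the total correlation between the output and the rows.

## 2 Related Work

Bun, Ullman and Vadhan [BUV18] brought fingerprinting codes, such as that of Tardos [Tar08], to DP. Our Lemma 6 is a standard fingerprinting lemma in the style of [DSSUV15], with a prior of the type used in [PTU24]. Steinke and Ullman [SU16] combined repeated rows with group privacy to obtain the factor $\sqrt L$ in sample complexity. We adapt their idea to queries. Space lower bounds for private algorithms appear in [DSWZ23, ELM26].

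Connections between DP and quantum computation include gentle measurement [AR19], privacy amplification [ADK22], and an advantage for two-party protocols [AK26]. The closest algorithmic work is that of Mukherjee, Asghar and Brennen [MAB26], who give a private version of amplitude estimation for counting queries. We know of no earlier quantum speedup in the dependence of query complexity on $\delta$.

Several of our tools are borrowed. Lemma 1 is a scalar form of low-energy Hamiltonian simulation [LC17, ZS24]. We prove it because we need control of the overall phase. The dyadic splitting in Lemma 2 goes back to [Hei02, Mon15], and Section 5.1 is modeled on feedback cooling [WM10]. The lower bounds use the polynomial method [BBCMW01] and a purified input, as in the adversary and recording methods [Amb02, Zha19].

## 3 Preliminaries

A database is $D=(x_1,\dots,x_n)$ with $x_i\in\{\pm1\}^d$. We write
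$$p=\frac1n\sum_i x_i,\qquad \Sigma=\frac1n\sum_i x_ix_i^{\top},\qquad E(u)=u^\top\Sigma u .$$
Note that $\operatorname{tr}\Sigma=d$. Throughout, $d$ is sufficiently large and $2\ln(nd)\le L\le d/10^4$.

**Definition 1 (Privacy [DMNS06] and Accuracy).** An algorithm $\mathcal A$ is $(1,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e\Pr[\mathcal A(D')\in O]+\delta$ for all events $O$ and all $D,D'$ that differ in one row. It is $(\alpha,\beta)$-accurate if, for every $D$, its output $a$ satisfies $\|a-p\|_\infty\le2\alpha$ with probability at least $1-\beta$. The factor 2 converts from the $0/1$ scale.

**Definition 2 (Secret Sharing Problem $\mathcal P_{SS}$ [BFGM25]).** Each row is encoded independently as follows. Choose distinct random points $\alpha_1,\dots,\alpha_{3d}$ in a field of size greater than $4d$. Choose a uniformly random polynomial $Q$ of degree less than $2d$ whose values at $\alpha_1,\dots,\alpha_d$ are the bits of the row. For $j\in[2d]$, *cell* $j$ contains $(\alpha_{d+j},Q(\alpha_{d+j}))$ and the free prefix $\alpha_1,\dots,\alpha_d$. Given access to the cells, the task is to estimate $p$.

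We use two properties of this encoding, both consequences of interpolation.

* **(E1)** The $2d$ cells of a row determine the row.
* **(E2)** The joint distribution of any $d$ cells of a row does not depend on the row.

**Query Model.** Let $e_{ij}$ be cell $j$ of row $i$. An attribute query is the unitary $|i,j,w\rangle\mapsto|i,j,w\oplus e_{ij}\rangle$, with one dummy index on which it does nothing. By (E1), a row query $|i,w\rangle\mapsto|i,w\oplus x_i\rangle$ can be implemented with $4d$ attribute queries. Operations that do not depend on the input are free. An algorithm may use intermediate measurements to decide when to stop, and its stopping time is not part of its output.

Our upper bounds hold for every fixed encoding. Our lower bounds need privacy, accuracy and the expected cost bound only on average over the encoding.

We use registers with state space $L^2(\mathbb R^d)$ for convenience. There are finitely many inputs and boundedly many steps, so only finitely many dimensions are used once the output is rounded to a finite grid. The Fourier transform has kernel $e^{-\mathrm i\langle u,a\rangle}$. The state $\gamma_s(u)\propto e^{-s^2\|u\|^2}$ has law $\mathcal N(0,I/4s^2)$ in the position basis and law $\mathcal N(0,s^2I)$ in the Fourier basis.

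**Theorem 2 (Generalized Quantum Signal Processing [MW24, Corollary 5 and Theorem 6]).** *Let $P$ be a Laurent polynomial of degree $k$ with $|P|\le1$ on the unit circle. There is a circuit with one extra qubit and $O(k)$ controlled calls to an arbitrary unitary $W$ and its inverse, whose top-left block is $P(W)$.*

**Theorem 3 (Hanson–Wright, see [RV13]).** *Let $g$ be a standard Gaussian vector, let $H$ be symmetric, and let $s\ge1$. With probability at least $1-e^{-s}$, we have $g^\top Hg\le\operatorname{tr}H+O(\|H\|_F\sqrt s+\|H\|s)$. If $H\succeq0$, this bound is $O(\operatorname{tr}H+\|H\|s)$.*

**Theorem 4 (V. Markov, see [Riv90]).** *If a real polynomial $\sum_kc_k\lambda^k$ has degree at most $\ell$ and absolute value at most $1$ on $[0,1]$, then $|c_k|\le(2\ell)^{2k}/(2k)!$.*

## 4 Average Phases and the Chirped Gaussian Mechanism

In this section we show how to apply the phases that we need, and we identify a family of private output distributions. Set
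$$\Lambda=4L,\qquad \sigma=\frac1{20\sqrt{\ln d}},\qquad t=\frac{2\sqrt{d\Lambda}}\sigma .$$
For $f:\{\pm1\}^d\to\mathbb R$, let $\bar f=\frac1n\sum_if(x_i)$. In the next two lemmas, $f$ may depend on a control register. The circuit is then block diagonal in that register, and the guarantee holds in each block that satisfies the promise.

**Lemma 1.** *Let $1\le T\le e^\Lambda$ and $M\ge\Lambda$. There is a circuit with $O(\sqrt{TM}+M)$ row queries that maps $|0\rangle$ to within $e^{-\Lambda}$ of $e^{\mathrm i\bar f}|0\rangle$, under the promise that $0\le f(x_i)\le T$ for all $i$ and $\bar f\le M$. Its inverse does the same for $e^{-\mathrm i\bar f}$.*

*Proof.* Replace $T$ by $\max(T,M)$, so that $M\le T\le e^M$. Clip $f$ to $[0,T]$. Two row queries prepare the state
$$\chi=\frac1{\sqrt n}\sum_i|i\rangle\Big(\sqrt{1-f(x_i)/T}\,|0\rangle+\sqrt{f(x_i)/T}\,|1\rangle\Big).$$
This state is a combination of eigenvectors of its Grover operator $W$ with eigenvalues $e^{\pm2\mathrm i\phi_0}$, where $T\sin^2\phi_0=\bar f$.

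Let $k_1=\lceil8M\rceil$ and
$$H(y)=e^{(\mathrm i-1)y}\sum_{k\le k_1}\frac{y^k}{k!},\qquad G(\phi)=H(T\sin^2\phi).$$
For $y\ge0$ we have $H(y)=e^{\mathrm iy}\Pr[\mathrm{Poisson}(y)\le k_1]$. Hence $|H(y)|\le1$, and for $0\le y\le M$ we have $|H(y)-e^{\mathrm iy}|\le e^{(e-1)M-k_1}\le e^{-6M}$.

The function $G$ is entire, even and $\pi$-periodic. Write $\sin\phi=\xi+\mathrm i\eta$. Since $\sum_{k\le k_1}|y|^k/k!\le4^{k_1}e^{|y|/4}$,
$$|G(\phi)|\le4^{k_1}\exp\Big(T\big(-\tfrac34\xi^2+2|\xi\eta|+\tfrac54\eta^2\big)\Big)\le4^{k_1}e^{3T\eta^2}.$$
On the strip $|\operatorname{Im}\phi|\le\beta:=\sqrt{M/T}\le1$ we have $\eta^2\le\sinh^2\beta\le2\beta^2$, so $|G|\le e^{O(M)}$ there. Shifting the contour shows that the Fourier coefficient of $e^{2\mathrm ik\phi}$ has size at most $e^{O(M)-2\beta|k|}$. As $1/\beta\le e^M$, truncation at degree $O(M/\beta)=O(\sqrt{TM})$ has uniform error at most $e^{-6M}$ on the real line.

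Divide the truncation by $1+e^{-6M}$ and apply Theorem 2 to $W$. Prepare $\chi$, run the resulting circuit, and undo the preparation. The amplitude of $|0\rangle$ is within $3e^{-6M}$ of $e^{\mathrm i\bar f}$. Hence the state is within $\sqrt{6e^{-6M}}\le e^{-\Lambda}$ of $e^{\mathrm i\bar f}|0\rangle$. ∎

**Lemma 2.** *Let $2\le T\le e^\Lambda/2$ and $V\ge1$. There is a circuit with $O\big((\sqrt V+\sqrt{T\Lambda}+\Lambda)\log T\big)$ row queries that applies $e^{\mathrm i\bar f}$ with error $O(e^{-\Lambda}\log T)$, under the promise that $|f(x_i)|\le T$ for all $i$ and $\overline{f^2}\le V$.*

*Proof.* We may assume $V\le T^2$. Treat the positive and negative parts of $f$ separately, and split each into $O(\log T)$ levels. Level $0$ keeps the values up to $\sqrt V$, and level $j\ge1$ keeps the values in $(2^{j-1}\sqrt V,2^j\sqrt V]$. Level $j$ has average at most $2^{1-j}\sqrt V$. Apply Lemma 1 with $T_j=2^j\sqrt V\le2T$ and $M_j=2^{1-j}\sqrt V+\Lambda$, and note that $T_jM_j\le2V+2T\Lambda$. ∎

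**Ideal runs.** In the *ideal run* of an algorithm, every phase is applied exactly. Suppose that, just before a phase step of the ideal run, measuring the control registers would violate the promise with probability at most $\eta$. Replacing that step by its circuit then moves the state by at most $O(e^{-\Lambda}\log T)+2\sqrt\eta$. These errors add, as one sees by deferring all measurements and telescoping.

Our algorithms have at most $d$ phase steps, each with $T\le d^4$ and $\eta=O(e^{-\Lambda}\log d)$. Hence the joint law of all measurement outcomes is within total variation distance
$$O(d\,\delta^2\log d)\le\delta/10\tag{1}$$
of its ideal law. To check promises, we will use the following fact. Among $2n$ centered Gaussian variables, none exceeds $2\sqrt\Lambda$ standard deviations in absolute value, except with probability $4ne^{-2\Lambda}\le e^{-\Lambda}$.

**Definition 3 (Chirped Gaussian Mechanism).** For $0\le\kappa\le1/\sqrt{dL}$, let
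$$\mathcal G_\kappa(D)=\mathcal N\big(p,\ \sigma^2(I+\kappa^2\Sigma^2)\big).$$
The name refers to the quadratic phase, or chirp, that produces this distribution in Section 5.2.

**Lemma 3.** *Let $n\ge C\sqrt{dL\log d}$ for a large constant $C$. Fix a distribution of $\kappa\in[0,1/\sqrt{dL}]$. Suppose that for every $D$, the output of $\mathcal A$ is within total variation distance $\delta/10$ of the corresponding mixture of the $\mathcal G_\kappa(D)$. Then $\mathcal A$ is $(1,\delta)$-DP and $(1/10,1/10)$-accurate.*

*Proof.* Fix $\kappa$. The entries of $\Sigma$ lie in $[-1,1]$, so $\kappa^2(\Sigma^2)_{jj}\le\kappa^2d\le1$. Each coordinate of $\mathcal G_\kappa(D)$ therefore has variance at most $2\sigma^2$, and its error exceeds $1/5$ with probability at most $2d^{-4}$. Accuracy follows by a union bound.

For neighboring $D,D'$, put $A=\kappa\Sigma$ and $X=\kappa(\Sigma'-\Sigma)$. Then $\|X\|_F\le2\kappa d/n=O(1/(CL))$. The map $a\mapsto\sigma^{-1}(I+A^2)^{-1/2}(a-p)$ takes $\mathcal G_\kappa(D)$ to $\mathcal N(0,I)$. It takes $\mathcal G_\kappa(D')$ to $\mathcal N(v,I+H)$, where
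$$\|v\|\le\frac{2\sqrt d}{\sigma n}=O\Big(\frac1{C\sqrt L}\Big),\qquad H=(I+A^2)^{-1/2}(AX+XA+X^2)(I+A^2)^{-1/2}.$$
Both $(I+A^2)^{-1/2}$ and $(I+A^2)^{-1/2}A$ are contractions. Hence $\|H\|_F\le2\|X\|_F+\|X\|_F^2=O(1/(CL))$.

At the point $v+(I+H)^{1/2}g$, the logarithm of the ratio of the second density to the first is
$$\tfrac12\|v\|^2+\langle(I+H)^{1/2}v,g\rangle+\tfrac12\big(g^\top Hg-\operatorname{tr}H\big)+\tfrac12\big(\operatorname{tr}H-\ln\det(I+H)\big).$$
The last term is at most $\|H\|_F^2$. Let $g$ be standard Gaussian. By Theorem 3 and a Gaussian tail bound, the sum is $O(1/C)\le1$ except with probability $\delta/2$. So each $\mathcal G_\kappa$ is $(1,\delta/2)$-DP, and so is the mixture. Finally, $\delta/2+(1+e)\delta/10<\delta$. ∎

## 5 Upper Bound

In this section, $n\ge C\sqrt{dL\log d}$. Both algorithms sample from the mechanism of Definition 3. The warm-up lowers the energy of $u$ before applying $e^{\mathrm i\langle u,p\rangle}$. The main algorithm measures the energy instead.

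### 5.1 Warm Up: Using Feedback

**Theorem 5.** *There is a $(1/10,1/10)$-accurate $(1,\delta)$-DP quantum algorithm for $\mathcal P_{SS}$ that always makes $\tilde O\big(d(\sqrt d+d^{3/8}L^{5/8})\big)$ attribute queries.*

Let $B=\Sigma/d$, so that $0\preceq B\preceq I$ and $\operatorname{tr}B=1$. Let $k=\lfloor(d/L)^{1/4}\rfloor$.

**Algorithm 1.**

1. Prepare a register $u$ in the state $\gamma_\sigma$.
2. Repeat $k$ times:
   * (a) Prepare a fresh register $v$ in the state $\gamma_{\sigma\sqrt k}$.
   * (b) Perform $v\leftarrow v+Bu$. That is, multiply by $e^{-\mathrm i\langle w,Bu\rangle}$, where $w$ is the Fourier variable of $v$.
   * (c) Perform $u\leftarrow u-v$, and set $v$ aside.
3. Multiply by $e^{\mathrm i\langle u,p\rangle}$. Measure $u$ in the Fourier basis and output the result.

*Proof of Theorem 5.* We first find the ideal output. One round is the change of variables $(u,v)\mapsto((I-B)u-v,\ Bu+v)$, which has determinant 1. It acts on the Fourier variables $(a,w)$ by the inverse transpose,
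$$(a,w)\mapsto(a-Bw,\ a+(I-B)w).$$
Each fresh $w$ has law $\mathcal N(0,\sigma^2kI)$. The output therefore has law $\mathcal N(p,\sigma^2(I+k^2B^2))$. This is $\mathcal G_{k/d}(D)$, and $k/d\le1/\sqrt{dL}$.

Next we check the promises. After $j\le k$ rounds, the position law of $u$ is a centered Gaussian with covariance
$$C_j=\frac1{4\sigma^2}\Big((I-B)^{2j}+\frac1k\sum_{l<j}(I-B)^{2l}\Big)\preceq\frac I{2\sigma^2}.$$
The phase in Step 2(b) is the average of $f(x)=-\langle w,x\rangle\langle u,x\rangle/d$. Except with probability $e^{-\Lambda}$, we have $|f(x_i)|\le3\Lambda\sqrt k$ for all $i$. Apply Lemma 1 to the positive and negative parts of $f$ with $T=M=3\Lambda\sqrt k$. The $k$ rounds cost $O(\Lambda k^{3/2})=O(d^{3/8}L^{5/8})$ row queries.

For $\lambda\in[0,1]$ we have $\lambda(1-\lambda)^{2k}\le1/k$ and $\lambda\sum_{l<k}(1-\lambda)^{2l}\le1$. Hence $\|BC_k\|\le1/(2\sigma^2k)$. Also, $\operatorname{tr}(BC_k)\le1/(2\sigma^2)$. By Theorem 3, except with probability $2e^{-\Lambda}$, Step 3 starts with
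$$\max_i|\langle u,x_i\rangle|\le t\qquad\text{and}\qquad E(u)\le V:=O\big(d(1+\Lambda/k)/\sigma^2\big).$$
Lemma 2 implements that step with $\tilde O(\sqrt d+\sqrt{dL/k}+d^{1/4}L^{3/4})=\tilde O(\sqrt d+d^{3/8}L^{5/8})$ row queries. Privacy and accuracy follow from (1) and Lemma 3. ∎

### 5.2 Using an Energy Measurement

**Theorem 6 (Main Theorem).** *There is a $(1/10,1/10)$-accurate $(1,\delta)$-DP quantum algorithm for $\mathcal P_{SS}$ whose expected number of attribute queries, on every input, is*
$$O\big(d\,(\sqrt d+d^{1/4}L^{3/4})\log^{3/2}d\big).$$

The algorithm maintains an upper bound $V_j$ on the energy, and halves it for as long as a test permits. It keeps performing the tests after it has stopped halving. This is what makes the total disturbance independent of the test results. Let
$$K=\lceil1250\Lambda\rceil,\qquad R_*=Kt/\sigma,\qquad R_j=t^2/2^j,$$
and let $J=O(\log d)$ be the least $j\ge0$ with $R_j<R_*$.

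**Algorithm 2.**

1. Prepare a register $u$ in the state $\gamma_\sigma$. Set $V_0=R_0$.
2. For $j=0,\dots,J-1$:
   * (a) Prepare a register $c_j$ in the uniform superposition over $\{0,1\}^K$.
   * (b) Multiply by $\exp(\mathrm i|c_j|E(u)/R_j)$, where $|c_j|$ is the Hamming weight. Use Lemma 1 with $f(x)=|c_j|\langle u,x\rangle^2/R_j$, $T=Kt^2/R_j$ and $M=KV_j/R_j$.
   * (c) Apply a Hadamard gate to each qubit of $c_j$ and measure. Let $N_j$ be the number of ones.
   * (d) If $V_j=R_j$ and $N_j\le0.04K$, set $V_{j+1}=R_{j+1}$. Otherwise set $V_{j+1}=V_j$.
3. Multiply by $e^{\mathrm i\langle u,p\rangle}$, using Lemma 2 with $f(x)=\langle u,x\rangle$, $T=t$ and $V=V_J$.
4. Measure $u$ in the Fourier basis and output the result.

**Analysis.** We always have $R_j\le V_j\le t^2$, so $\Lambda\le M\le T$ in Step 2(b). The next two lemmas describe the ideal run.

**Lemma 4.** *The ideal output is a mixture of the distributions $\mathcal G_\kappa(D)$, where $0\le\kappa\le1/\sqrt{dL}$ and the law of $\kappa$ does not depend on $D$.*

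*Proof.* The values $V_j$ affect only how the phases are implemented, so no ideal operation on $u$ depends on the $N_j$. The reduced state of $u$ is therefore unchanged if Step 2(c) measures $c_j$ without the Hadamard gates. In that case the $c_j$ are independent and uniform. Given their values, the state before Step 4 is proportional to
$$\exp\big(-\sigma^2\|u\|^2+\mathrm i\theta\,u^\top\Sigma u+\mathrm i\langle u,p\rangle\big),\qquad\text{where}\quad\theta=\sum_{j<J}\frac{|c_j|}{R_j}\le\frac{2K}{R_*}=\frac{\sigma^2}{\sqrt{d\Lambda}}.$$
Diagonalize $\Sigma$. For an eigenvalue $\lambda$, the Fourier transform of $e^{-(\sigma^2-\mathrm i\theta\lambda)u^2}$ has squared modulus proportional to
$$\exp\Big(-\frac{a^2\sigma^2}{2(\sigma^4+\theta^2\lambda^2)}\Big).$$
The linear phase translates the result by $p$. So the output has law $\mathcal G_\kappa(D)$ with $\kappa=\theta/\sigma^2$. ∎

Steps 2 and 3 are block diagonal in $u$, so $u$ and the $N_j$ have a well-defined joint law. Under this law, $u\sim\mathcal N(0,I/4\sigma^2)$. Given $u$, the $N_j$ are independent, and $N_j\sim\mathrm{Bin}\big(K,\sin^2(E(u)/2R_j)\big)$.

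**Lemma 5.** *Except with probability $(J+1)e^{-\Lambda}$, we have $\max_i|\langle u,x_i\rangle|\le t$ and*
$$E(u)\le V_j\le\max\{R_j,4E(u)\}\qquad\text{for all }j\le J.$$

*Proof.* The first claim fails with probability at most $e^{-\Lambda}$, and it implies $E(u)\le R_0$. Suppose that $E(u)\le V_j=R_j$. If $E(u)>R_j/2$, the binomial parameter exceeds $\sin^2(1/4)>0.06$. If $E(u)\le R_j/4$, it is at most $1/64<0.02$.

By Hoeffding's inequality, the following therefore holds except with probability $e^{-K/1250}\le e^{-\Lambda}$. The bound is halved only if $E(u)\le R_{j+1}$, and it is left unchanged only if $R_j<4E(u)$. Once it is left unchanged, it never changes again. The lemma follows by induction on $j$. ∎

*Proof of Theorem 6.* The event of Lemma 5 implies every promise used by the algorithm, so (1) applies. Lemmas 3 and 4 then give privacy and accuracy.

The number of row queries is a function of the $N_j$. Round $j$ costs $O(\sqrt{TM})=O(Kt\sqrt{V_j}/R_j)$. On the event of Lemma 5, summing two geometric series bounds the cost of Step 2 by
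$$O\Big(\frac{Kt}{\sqrt{R_*}}+\frac{Kt\sqrt{E(u)}}{R_*}\Big)=O\big(\sqrt{R_*}+\sqrt{E(u)}\big).$$
On the same event, $V_J\le R_*+4E(u)$. Since $t\Lambda$ and $\Lambda^2$ are $O(R_*)$, Step 3 costs $O\big((\sqrt{R_*}+\sqrt{E(u)})\log d\big)$. We have
$$\sqrt{R_*}=O\big(d^{1/4}L^{3/4}/\sigma\big),\qquad \mathbb E\sqrt{E(u)}\le\sqrt{\operatorname{tr}\Sigma/4\sigma^2}=\frac{\sqrt d}{2\sigma}.$$
Every run costs $\tilde O(d)$ row queries, because $V_j\le t^2$. Hence the failure of Lemma 5 and the error in (1) add only $o(1)$ to the expected cost. Multiplying by $4d$ gives the theorem. ∎

## 6 Lower Bounds

We now show that Theorem 6 is optimal up to logarithmic factors, and that classical algorithms cannot match it.

**Theorem 7.** *Let $\mathcal A$ be a $(1/3,1/3)$-accurate $(1,\delta)$-DP algorithm for $\mathcal P_{SS}$ that makes at most $s$ attribute queries in expectation on every database.*

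1. *If $\mathcal A$ is classical, then $s=\Omega(d^2L/n)$. If also $L\ge4\ln^2(nd)$, then $s=\Omega(d\sqrt{dL}/\log n)$.*
2. *If $\mathcal A$ is quantum and $L\ge4\ln^2(nd)$, then $s=\Omega(d^{5/4}L^{3/4}/\log n)$.*
3. *If $\mathcal A$ is quantum, then $s=\Omega(d\sqrt{d/\log n})$.*

Let $S=\lceil12s\rceil$. Interrupt $\mathcal A$ if it attempts more than $S$ queries, which happens with probability at most $1/12$. Let $b=0$ if it is interrupted, and otherwise let $b\in\{\pm1\}^d$ be the vector of signs of its output. The hard databases are sampled as follows.

1. Choose $\omega$ uniformly from $[-3,3]^d$. Let $\mu$ be the product distribution on $\{\pm1\}^d$ with means $q_j=\tanh\omega_j$.
2. Draw $y_1,\dots,y_r$ independently from $\mu$.
3. Set $x_i=y_{\pi(i)}$, where the map $\pi:[n]\to[r]$ is independent of the above and is specified later.

Define the score $Z_b(x)=\langle b,x-q\rangle/\sqrt d$, so that $|Z_b|\le2\sqrt d$. For fixed $\omega$ and $b$, and for $x\sim\mu$, the score has mean zero. Hoeffding's inequality gives
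$$\Pr[Z_b(x)>\tau]\le e^{-\tau^2/2},\qquad\Pr[Z_b(x)<-\tau]\le e^{-\tau^2/2}.\tag{2}$$
For $\tau>0$, the event $Z_b(x)>\tau$ implies the same event for the uninterrupted algorithm. We may therefore use privacy to bound its probability from above.

**Lemma 6 (Fingerprinting).** $\sum_{l=1}^r\mathbb E\,Z_b(y_l)\ge\sqrt d/15$.

*Proof.* Let $g_j(\omega)=\mathbb E[b_j\mid\omega]$. Since $\mu(y)=\prod_je^{\omega_jy_j}/(2\cosh\omega_j)$,
$$\frac{\partial g_j}{\partial\omega_j}=\mathbb E\Big[b_j\sum_l(y_{lj}-q_j)\ \Big|\ \omega\Big].$$
If $\omega_j=3$, the expected fraction of entries $-1$ in column $j$ is below $1/400$. By Markov's inequality, $p_j>2/3$ except with probability $0.015$. Accuracy then gives $g_j\ge\frac13-0.03-\frac1{12}\ge\frac15$. Symmetrically, $g_j\le-\frac15$ if $\omega_j=-3$. The derivative thus has average at least $1/15$ over $[-3,3]$. Sum over $j$ and divide by $\sqrt d$. ∎

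### 6.1 Using Repeated Rows

Let $r=\lfloor\sqrt{d/L}/50\rfloor\ge2$, and let $\pi$ be uniformly random. Put $z_i=\mathbf 1[\pi(i)=1]$, and define
$$F(z)=\Pr\big[Z_b(y_1)>\sqrt{2L}\ \big|\ z\big],\qquad g(\lambda)=\mathbb E_{z\sim\mathrm{Ber}(\lambda)^n}F(z).$$

**Lemma 7.** *The following hold.*

1. *$g(1/r)\ge1/(60r)$, and $F(z)\le2\delta e^{|z|}$ for all $z$.*
2. *$F$ is a multilinear polynomial of degree at most $2S/d$.*
3. *If $\mathcal A$ is classical, then $F$ and $1-F$ are nonnegative combinations of conjunctions of at most $S/d$ literals.*

*Proof.* By symmetry and Lemma 6,
$$\sqrt d/15\le r\big(\sqrt{2L}+2\sqrt d\,g(1/r)\big).$$
Since $r\sqrt{2L}\le\sqrt d/30$, the first bound follows. For the second, replace the $|z|$ copies of $y_1$ by copies of $y_2$. The output is then independent of $y_1$ given $\omega$, so by (2) the event has probability at most $\delta$. Group privacy gives $F(z)\le e^{|z|}(\delta+\delta)$.

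The probability of each value of $b$ is a real linear combination of indicators of assignments to at most $2S$ cells [BBCMW01]. For a classical algorithm, it is a nonnegative combination of indicators of assignments to at most $S$ cells. Given $\omega$, $y_1,\dots,y_r$ and $z$, the encoded rows are independent. The expectation of an indicator is thus a product of factors $A_iz_i+A_i'(1-z_i)$ with $A_i,A_i'\ge0$. By (E2), factor $i$ is constant unless more than $d$ of the cells lie in row $i$. Now sum over the relevant values of $b$, and average over $\omega$ and the $y_l$. This proves Items 2 and 3. ∎

*Proof of Theorem 7, Item 1.* Let $\ell=\min(n,\lfloor S/d\rfloor)$. By Item 1 of Lemma 7, $F$ is not constant, so $\ell\ge1$. Split each conjunction on further variables until it has exactly $\ell$ literals. Let $\binom\ell k\beta_k$ be the total weight in $F$ of the conjunctions with $k$ positive literals. Then
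$$g(\lambda)=\sum_k\beta_k\binom\ell k\lambda^k(1-\lambda)^{\ell-k}.$$
This expansion is unique, and $1-g$ also has one with nonnegative coefficients. Hence $0\le\beta_k\le1$.

A conjunction with $k$ positive literals is satisfied by some $z$ of weight $k$. Therefore $\binom\ell k\beta_k\le\sum_{|z|=k}F(z)\le2\delta e^k\binom nk$, which gives $\beta_k\le2\delta(e^2n/\ell)^k$.

For $0<\eta\le1$ we have $\beta_k\le\beta_k^\eta$. Using the moment generating function of $\mathrm{Bin}(\ell,1/r)$, we obtain
$$\frac1{60r}\le g(1/r)\le2\delta^\eta\exp\Big(\frac\ell r\Big(\frac{e^2n}\ell\Big)^\eta\Big).$$
Since $120r\le\sqrt d$, it follows that
$$\ell\,(e^2n/\ell)^\eta\ge r\big(\eta L-\tfrac12\ln d\big).$$
Taking $\eta=1/2$ gives $e\sqrt{n\ell}\ge rL/4$, so $\ell=\Omega(dL/n)$. If $L\ge4\ln^2(nd)$, taking $\eta=1/\ln(e^2n)$ gives $\ell=\Omega(rL/\log n)=\Omega(\sqrt{dL}/\log n)$. Finally, $S\ge d\ell$. ∎

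*Proof of Theorem 7, Item 2.* Write $g(\lambda)=\sum_kc_k\lambda^k$, which has degree at most $\ell=\lfloor2S/d\rfloor$. By Möbius inversion and Lemma 7, each coefficient of $F$ of degree $k$ has size at most $2\delta(1+e)^k$. Hence $|c_k|\le2\delta(4n)^k$. Since $0\le g\le1$ on $[0,1]$, Theorem 4 also gives $|c_k|r^{-k}\le\big(e\ell/(k\sqrt r)\big)^{2k}$.

Let $k_0=\lfloor L/(2\ln(4n))\rfloor\ge\ln d$, and suppose that $\ell\le k_0\sqrt r/(2e)$. Use the first bound for $k\le k_0$ and the second for $k>k_0$. Then
$$g(1/r)\le4\sqrt\delta+4^{-k_0}\le\frac5d<\frac1{60r},$$
contradicting Lemma 7. Therefore $\ell=\Omega(L\sqrt r/\log n)=\Omega(d^{1/4}L^{3/4}/\log n)$, and $S\ge d\ell/2$. ∎

**Corollary 8.** *Let $\delta=d^{-4}$ and $n=\lceil C\sqrt{d\ln d}\rceil$ for a large constant $C$. Then $\mathcal P_{SS}$ has a $(1/3,1/3)$-accurate $(1,\delta)$-DP classical algorithm, and every such algorithm makes $\Omega(m)$ attribute queries.*

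*Proof.* For this $\delta$, the mechanism of Dagan and Kur [DK22] releases $d$ averages with $(1,\delta)$-DP and maximum error $O(\sqrt{dL}/n)$. Item 1 of Theorem 7 gives $s=\Omega(d^2L/n)=\Omega(nd)$. ∎

### 6.2 Using Independent Rows

A classical algorithm with $S$ queries decodes at most $S/d$ rows. The next lemma shows that, for bounded scores, a quantum algorithm behaves as if it had decoded $O(S/d)$ rows.

**Lemma 8.** *Let $x_1,\dots,x_n$ be independent samples from a distribution $\mu$ of full support, encoded as in Definition 2. Suppose a quantum algorithm makes at most $S$ attribute queries and outputs $b$. For each $b$, let $\zeta_b:\{\pm1\}^d\to[-1,1]$ have mean zero under $\mu$. Then, with $h=\lfloor d/2\rfloor$,*
$$\sum_i\mathbb E\,\zeta_b(x_i)\le5S/h .$$

*Proof.* Let $\nu$ be the law of one encoded row, and let $\mathcal H=L^2(\nu)$. Defer all measurements. The state of the algorithm, viewed as a function of its input, is a unit vector in $\mathcal H^{\otimes n}\otimes\mathcal H_{\rm work}$. Let $\psi$ be the final state. A superscript $(i)$ means that an operator acts on row $i$.

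*Operators on one row.* Let $P_k$ be the projection of $\mathcal H$ onto the span of the functions of at most $k$ cells, with $P_{-1}=0$. Put
$$\Pi_k=P_k-P_{k-1},\qquad N=\sum_kk\,\Pi_k,\qquad\rho=\sum_{k\le h}(1-k/h)\,\Pi_k .$$
Let $\mathbf 1_x$ denote multiplication by the indicator that the row encodes $x$, and let $\Delta_x=(\mathbf 1_x-\mu(x))/\sqrt{\mu(x)}$. A product of two functions of $h$ cells is independent of the record, by (E2). Hence $P_h\mathbf 1_xP_h=\mu(x)P_h$, and so
$$P_h\Delta_xP_h=0,\qquad P_h\Delta_x\Delta_{x'}P_h=\Big(\mathbf 1[x=x']-\sqrt{\mu(x)\mu(x')}\Big)P_h.\tag{3}$$
Define $Y:f\mapsto(P_h\Delta_xf)_x$, a map from $\mathcal H$ to $\bigoplus_x\mathcal H$. The second identity says that $YY^*$ is a projection. Thus $\|Y\|\le1$.

*The effect of one query.* A query is block diagonal in its index $(i,j)$. Its block $U$ is a sum of terms, each of which multiplies by the indicator of one value of cell $j$ of row $i$ and shifts the answer register. Both $U$ and $U^*$ map the range of $P_k^{(i)}$ into that of $P_{k+1}^{(i)}$. Hence $\Pi_l^{(i)}U\Pi_k^{(i)}=0$ whenever $|l-k|\ge2$. Since the initial state does not depend on the input, it follows that
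$$\sum_i\langle\psi,N^{(i)}\psi\rangle\le S.\tag{4}$$
Moreover, the commutator $[\rho^{(i)},U]$ is the sum of a part that raises $k$ by one and a part that lowers $k$ by one. Each part has norm at most $1/h$ and vanishes on the range of $\Pi_k^{(i)}$ for $k>h$. Thus
$$\|[\rho^{(i)},U]\|\le2/h,\qquad[\rho^{(i)},U]=[\rho^{(i)},U]P_h^{(i)}.\tag{5}$$

*A progress measure.* For a state $\varphi$, define
$$\Gamma\varphi=\Big(\sum_i\rho^{(i)}\Delta_x^{(i)}\varphi\Big)_x.$$
By (3), $\Gamma$ annihilates the initial state. It commutes with every operation on the workspace. The block $U$ commutes with $\Delta_x^{(i)}$ and with all operators on other rows. So on the block $(i,j)$, the commutator of $\Gamma$ with a query is
$$\varphi\mapsto\big([\rho^{(i)},U]\,P_h^{(i)}\Delta_x^{(i)}\varphi\big)_x.$$
This map has norm at most $2/h$, by (5) and $\|Y\|\le1$. Different blocks are orthogonal, so each query increases $\|\Gamma\varphi\|$ by at most $2/h$. We conclude that $\|\Gamma\psi\|\le2S/h$.

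*The scores.* Let $\psi_b$ be the component of $\psi$ with output $b$. Since $\zeta_b$ has mean zero, multiplication by $\zeta_b$ is the operator $\sum_x\sqrt{\mu(x)}\,\zeta_b(x)\Delta_x$. By (3), $\rho\zeta_b\rho=0$, and hence
$$\zeta_b=(1-\rho)\zeta_b(1-\rho)+\rho\zeta_b+\zeta_b\rho .$$
Insert this identity into $\sum_i\mathbb E\,\zeta_b(x_i)=\sum_{b,i}\langle\psi_b,\zeta_b^{(i)}\psi_b\rangle$. As $(1-\rho)^2\preceq N/h$, the first term contributes at most $S/h$, by (4). As $\sum_x\mu(x)\zeta_b(x)^2\le1$, Cauchy–Schwarz gives $\|\sum_i\rho^{(i)}\zeta_b^{(i)}\psi_b\|\le\|\Gamma\psi_b\|$. The other two terms therefore contribute at most
$$2\sum_b\|\psi_b\|\,\|\Gamma\psi_b\|\le2\|\Gamma\psi\|\le4S/h .\qquad∎$$

*Proof of Theorem 7, Item 3.* Take $r=n$, let $\pi$ be the identity, and put $\tau=\sqrt{2\ln(1000n)}$. Let $\bar Z_b$ be $Z_b$ clipped to $[-\tau,\tau]$. By (2), $\mathbb E_\mu\bar Z_b\le2\sqrt d/(1000n)$. Replacing $x_i$ by a fresh sample and using privacy gives
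$$\Pr[Z_b(x_i)>\tau]\le\frac e{1000n}+\delta\le\frac4{1000n}.$$
For each $\omega$, apply Lemma 8 to $\zeta_b=(\bar Z_b-\mathbb E_\mu\bar Z_b)/(2\tau)$. Since $Z_b\le\bar Z_b+2\sqrt d\cdot\mathbf 1[Z_b>\tau]$, Lemma 6 yields
$$\frac{\sqrt d}{15}\le\sum_i\mathbb E\,Z_b(x_i)\le\frac{10\tau S}h+\frac{\sqrt d}{100}.$$
Hence $S=\Omega(h\sqrt d/\tau)=\Omega(d\sqrt{d/\log n})$. ∎

*Proof of Theorem 1.* The quantum upper bounds are Theorems 5 and 6. For the classical upper bound, decode a uniformly random set of $\lceil C\sqrt{dL\log d}\rceil$ rows and apply $\mathcal G_0$ to them. The set is independent of the data, so Lemma 3 gives privacy. Lemma 3 and Hoeffding's inequality give $(1/3,1/3)$-accuracy.

If $L\ge4\ln^2(nd)$, the three items of Theorem 7 give the matching lower bounds. Otherwise both claimed bounds are $\tilde\Theta(d^{3/2})$, and Item 3 of Theorem 7 suffices. ∎
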